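# On the Cost of Eliminating New Boxes from Two-Sorted Hypersequent Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kushida's two-sorted hypersequent calculi cover the fifteen logics obtained from K with the axioms $D,T,4,B,5$. Call a proof *modally analytic* if every boxed formula in it is a subformula of the formula proved. We ask when every proof can be made modally analytic at polynomial cost, where lines may be reused and subformulas are shared. For K, D and T we give a polynomial-time transformation, although the same task has exponential cost in the standard sequent calculi. For KB, KDB and KTB we prove an exponential lower bound. For each of the seven transitive logics, a polynomial bound is equivalent to a provable, many-part form of feasible interpolation for classical extended Frege. For K5 and KD5 it implies that property. Hence, if Blum integers cannot be factored by polynomial-size circuits, a polynomial bound holds for exactly three of the fifteen logics.

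## 1 Introduction

A lemma in a modal proof can do two things. It can combine the formulas at hand by propositional connectives, and it can assert the necessity of a new formula. Cut-elimination removes lemmas of both kinds. Its cost is already exponential in classical propositional logic [11], so that cost says little about the modality. To measure the modal contribution, one should keep lemmas of the first kind and remove those of the second.

The calculi of Kushida [13] are well suited to this. Like the grafted hypersequents of Kuznets and Lellmann [14], they have ordinary sequents, written with $\to$, and sequents read under a box, written with $\Rightarrow$. Kushida counts it as a merit of these calculi that propositional inferences apply to both sorts. In particular, the hypersequent

$$F\to\ \mid\ \Rightarrow G$$

means $F\supset\Box G$, and one can reason with it although the formula $\Box G$ is never formed.

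This suggests a question. *Can the second sort of sequent replace all the new boxed formulas in a proof, with only a polynomial increase in size?* When it can, we say that the logic has *polynomial reduction*. Size is measured as for extended Frege systems: lines may be reused and subformulas are shared. We prove the following.

| Logics | Polynomial reduction |
|---|---|
| K, D, T | holds, by a polynomial-time transformation |
| KB, KDB, KTB | fails: size $s$ can grow to $2^{s^{\Omega(1)}}$ |
| K4, KD4, S4, K45, KD45, KB5, S5 | holds if and only if classical extended Frege has feasible splitting |
| K5, KD5 | holds only if classical extended Frege has feasible splitting |

Feasible splitting, defined in §6, strengthens feasible interpolation. By a theorem of Bonet, Pitassi and Raz [3], it is false unless Blum integers can be factored by polynomial-size circuits. The first row depends on having two sorts, since we show that it fails exponentially for the standard sequent calculi.

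Restricting cuts instead of eliminating them has been studied by Takano [16] and, in a general setting, by Ciabattoni, Lang and Ramanayake [5]. Those works show that proofs with the subformula property exist, and do not give polynomial bounds.

Our tools come from proof complexity. Buss and Pudlák [4] extracted circuits from intuitionistic proofs by a Horn closure, and Hrubeš [7, 8] used monotone circuits to prove lower bounds for modal logics. Jeřábek [9] proved that extended and substitution Frege systems are polynomially equivalent for extensions of KB. In [10] he formalized closure arguments inside extended Frege and related the extension rules of logics of bounded branching to classical interpolation. That is the closest precedent we know for §6. The main new step here is to substitute the closure circuits for the boxes of the proof they came from, and to verify the substitution using the two sorts of sequents.

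In §2 we recall the calculi and fix the measure of size. In §3 we prove the reduction for K, D and T and compare it with the standard calculi. In §4 we prove a soundness lemma on which both negative results rest. We treat KB, KDB and KTB in §5 and the remaining nine logics in §6. Open questions are collected in §7.

## 2 Proof System

Formulas are built from variables and $\bot$ by $\neg,\wedge,\Box$. The symbols $\top,\vee,\supset,\leftrightarrow$ and $\Diamond=\neg\Box\neg$ are abbreviations. A formula $\Box G$ is called a *box*. Propositional reasoning treats variables and boxes as atoms.

The axiomatic system K has finitely many propositional axiom schemes, the scheme $K$: $\Box(G\supset G')\supset(\Box G\supset\Box G')$, modus ponens and necessitation. The other systems add some of

$$D:\neg\Box\bot,\quad T:\Box G\supset G,\quad 4:\Box G\supset\Box\Box G,\quad B:\neg G\supset\Box\neg\Box G,\quad 5:\neg\Box G\supset\Box\neg\Box G.$$

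Here D = KD, T = KT, S4 = KT4 and S5 = KT5. A *frame for* M is serial, reflexive, transitive, symmetric or Euclidean as required by the axioms of M.

We recall the calculi $\mathsf M_H$ of [13]. The sequent $\Gamma\to\Delta$ has the formula image $\bigwedge\Gamma\supset\bigvee\Delta$, and $\Gamma\Rightarrow\Delta$ has the image $\Box(\bigwedge\Gamma\supset\bigvee\Delta)$. The sign $\gg$ stands for either arrow. A hypersequent is a finite multiset of sequents, read disjunctively. A superscript arrow gives the sort of all its members.

The initial sequents are $G\gg G$ and $\bot\gg$. The usual classical rules for $\neg$ and $\wedge$, weakening, contraction and cut act on a sequent of either sort, with a side hypersequent shared by premises and conclusion. The rule $ew$ adds a sequent, $merge$ concatenates two sequents of the same sort, and $split$ divides a $\to$-sequent in two. The modal rules are

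$$\frac{\mathcal H\mid\ \Rightarrow G}{\mathcal H\mid\ \to\Box G}\,nec_1\qquad
\frac{\mathcal H\mid G,\Gamma\Rightarrow\Delta}{\mathcal H\mid\Box G\to\ \mid\Gamma\Rightarrow\Delta}\,K\qquad
\frac{\mathcal H\mid\ \Rightarrow}{\mathcal H\mid\ \to}\,D$$

$$\frac{\mathcal H\mid G,\Gamma\gg\Delta}{\mathcal H\mid\Box G,\Gamma\gg\Delta}\,T_1\qquad
\frac{\mathcal H\mid S^\Rightarrow}{\mathcal H\mid S^\to}\,T_2\qquad
\frac{\mathcal H\mid\ \Rightarrow G}{\mathcal H\mid\ \Rightarrow\Box G}\,4_r\qquad
\frac{\mathcal H\mid\Box G,\Gamma\Rightarrow\Delta}{\mathcal H\mid\Box G\to\ \mid\Gamma\Rightarrow\Delta}\,4_l$$

$$\frac{\mathcal H\mid G,\Gamma\to\Delta}{\mathcal H\mid\Box G\Rightarrow\ \mid\Gamma\to\Delta}\,B_1\qquad
\frac{\mathcal H\mid\Box G,\Gamma\to\Delta}{\mathcal H\mid\Box G\Rightarrow\ \mid\Gamma\to\Delta}\,5_1\qquad
\frac{\mathcal H^\Rightarrow\mid\mathcal I^\Rightarrow\mid S^\to}{\mathcal H^\Rightarrow\mid\mathcal I^\to\mid S^\Rightarrow}\,B_25 .$$

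The last rule is called $B_2$ when $\mathcal H$ is empty, $5_2$ when $\mathcal I$ is empty, and $nec_2$ when both are. The calculus $\mathsf K_H$ has the modal rules $nec_1,nec_2,K$. In $\mathsf M_H$ one adds the rules named after the axioms of M, with two exceptions: $\mathsf{KB5}_H$ has $B_25$ in place of $B_2$, and $\mathsf{S5}_H$ also has $4_l$ and $4_r$. A proof of a formula $A$ in $\mathsf M_H$ is a proof of $\to A$.

A proof is a sequence of lines, each of which may be used many times. Its *size* is the number of distinct subformulas in it, plus the number of occurrences of sequents and of their member formulas. For axiomatic proofs we count distinct subformulas and lines. Thus formulas are treated as circuits, and the axiomatic systems are polynomially equivalent to extended Frege systems (see [10, §2.2]). We write EF for the classical one.

*Short* means of size bounded by a fixed polynomial in the size of the given data. Instances of a fixed theorem have short proofs. Since lines are reused, an induction with polynomially many short steps yields a short proof.

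**Lemma 2.1.** *Proofs of $A$ in* M *and in $\mathsf M_H$ can be translated into each other in polynomial time.*

*Proof.* The translations of [13, Theorem 3.1] work line by line. Each axiom has a fixed schematic derivation in $\mathsf M_H$. Modus ponens is simulated by cut, and necessitation by $nec_2$ and $nec_1$.

Conversely, replace each line by its image. For $B_25$ and its special cases, necessitate the premise and distribute the box. Then apply $\Diamond\Box G\supset\Box G$ to each member of $\mathcal H$ and $\Diamond\Box G\supset G$ to each member of $\mathcal I$. Every other rule needs only an instance of a fixed theorem of M and a rearrangement of conjunctions and disjunctions, possibly under a box. ∎

**Definition 2.2.** Given $A$, let $\Sigma$ be the set of boxes which are subformulas of $A$. An *$A$-formula* is a Boolean combination of variables and members of $\Sigma$. A proof of $A$, or a derivation forming part of it, is *modally analytic* if it contains only $A$-formulas. The logic M has *polynomial reduction* if there is a polynomial $q$ such that every formula with an $\mathsf M_H$-proof of size $s$ has a modally analytic $\mathsf M_H$-proof of size at most $q(s)$.

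For a proof without unused lines, being modally analytic just means that all cut formulas are $A$-formulas.

Write $F\rhd G$ for the hypersequent $F\to\ \mid\ \Rightarrow G$. Each of the following has a fixed schematic derivation, with no boxes beyond those in the displayed formulas and at most two sequents per line.

**F1.** $F\rhd G$ follows from $G$, and also from $\neg F$.

**F2.** From $F'\supset F$, $\ F\rhd G$ and $G\supset G'$ follows $F'\rhd G'$.

**F3.** From $F\rhd G$ and $F'\rhd G'$ follow $F\wedge F'\rhd G\wedge G'$ and $F\vee F'\rhd G\vee G'$.

**F4.** $\Box G\rhd G$ is provable. From $F\rhd G$ follows $F\supset\Box G$.

**F5.** With $D$, from $F\rhd\bot$ follows $\neg F$. With $T$, from $F\rhd G$ follows $F\supset G$.

**F6.** With $4$, $B$ and $5$, respectively, $\ \Box G\rhd\Box G$, $\ \neg G\rhd\neg\Box G$ and $\neg\Box G\rhd\neg\Box G$ are provable. The first is also provable in $\mathsf{KB5}_H$.

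F1–F3 use only $nec_2$, $ew$, cut and propositional reasoning. F4 uses $K$, $nec_1$ and $merge$, and F5 uses $D$ or $T_2$ and $merge$. For F6, apply $4_l$, $B_1$ or $5_1$ to an initial sequent, followed where needed by the rules for $\neg$. In $\mathsf{KB5}_H$, the rule $5_1$ gives $\Box G\Rightarrow\ \mid\ \to\Box G$, and $B_25$ turns this into $\Box G\rhd\Box G$.

We also need two standard propositional constructions. The monotone formula $\mathrm{Th}_k(z_1,\dots,z_l)$ says that at least $k$ inputs are true. It is $\top$ for $k=0$, it is $\bot$ for $k>l=0$, and otherwise it is

$$\mathrm{Th}_k(z_1,\dots,z_{l-1})\vee(\mathrm{Th}_{k-1}(z_1,\dots,z_{l-1})\wedge z_l).$$

Order vectors componentwise. Induction on $l$ gives the following.

**F7.** There are short propositional proofs of $\ z\le z'\wedge\mathrm{Th}_k(z)\supset\mathrm{Th}_k(z')$, of $\ z<z'\wedge\mathrm{Th}_k(z)\supset\mathrm{Th}_{k+1}(z')$, and of $\ \neg\mathrm{Th}_{l+1}(z)$.

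Next let $\Theta$ be a set with $N$ elements. Suppose we are given a formula $I_a$, the *seed*, for each $a\in\Theta$, and a set of *clauses* $(a_1,\dots,a_h\,/\,a)$ over $\Theta$ with $0\le h\le2$. Define the *stages*

$$X_{a,0}=I_a,\qquad X_{a,t+1}=X_{a,t}\vee\bigvee_{(a_1,\dots,a_h/a)}(X_{a_1,t}\wedge\dots\wedge X_{a_h,t}),$$

and the *closure* $X_a=X_{a,N}$. It is a monotone circuit in the seeds with $O(N^4)$ gates.

**Lemma 2.3.** *There are short propositional proofs of $I_a\supset X_a$ and, for every clause, of $X_{a_1}\wedge\dots\wedge X_{a_h}\supset X_a$.*

*Proof.* The stages increase, and if two successive stages agree, so do the next two. By F7 and induction on $t$, either stages $t$ and $t+1$ agree, or $\mathrm{Th}_{t+1}$ holds of stage $t+1$. Hence stages $N$ and $N+1$ agree. ∎

## 3 Polynomial Reduction and the Standard Sequent Calculi

We prove a statement about all fifteen logics. It shows that any obstacle to polynomial reduction lies in the axioms $4$, $B$ and $5$.

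**Theorem 3.1.** *Let $\pi$ be a proof of $A$ in an axiomatic system* M. *Suppose that the schemes $4$, $B$ and $5$, as displayed in §2, are used in $\pi$ only with $\Box G\in\Sigma$. Then a modally analytic $\mathsf M_H$-proof of $A$, with at most two sequents per line, can be computed from $\pi$ in polynomial time.*

*Proof.* Let $\pi$ be $A_1,\dots,A_m=A$, and let $\Theta$ be the set of $G$ such that $\Box G$ occurs in $\pi$. The *basic pairs* are the pairs $(\Box G,G)$ with $\Box G\in\Sigma$, and the pairs $(F,G)$ such that $F\supset\Box G$ is used in $\pi$ as an instance of $4$, $B$ or $5$. Both members of a basic pair are $A$-formulas occurring in $\pi$. By F4 and F6, $F\rhd G$ has a short modally analytic proof for each basic pair.

Take the clause $(G\supset G',\,G\,/\,G')$ for each instance of $K$ in $\pi$. For $1\le j\le m$, let $X^j$ be the closure with seeds

$$I^j_G=\begin{cases}\top&\text{if }G\in\{A_1,\dots,A_{j-1}\},\\ \bigvee\{F:(F,G)\text{ is basic}\}&\text{otherwise.}\end{cases}$$

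Define a translation $F\mapsto F^j$ of the formulas in $\pi$. It fixes variables, commutes with the propositional connectives, and satisfies

$$(\Box G)^j=\begin{cases}X^j_G\wedge G^j&\text{if M has the axiom }T,\\ X^j_G&\text{otherwise.}\end{cases}$$

For $j=0$, let $(\Box G)^0$ be $\Box G$ if $\Box G\in\Sigma$, and $\bot$ otherwise. All translated formulas are $A$-formulas. By induction on $j$ we construct modally analytic proofs of

- $(a_j)$ $\ F^j\leftrightarrow F$, for each $A$-formula $F$ occurring in $\pi$;
- $(b_j)$ $\ A_i^j$, for each $i\le j$.

For $j=0$ this is trivial. Assume $(a_j)$ and $(b_j)$, where $j<m$.

*Step 1.* We prove

$$X^{j+1}_G\rhd G^j\qquad(G\in\Theta).\tag{1}$$

The two sides use different translations, which keeps the argument from being circular. We show $X^{j+1}_{G,t}\rhd G^j$ by induction on $t$.

Let $t=0$. If $G$ is one of $A_1,\dots,A_j$, use $(b_j)$ and F1. Otherwise, $(a_j)$ and F2 give $F\rhd G^j$ for each basic pair $(F,G)$. Combine these by F3 and F2, or use F1 if there are none.

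For the induction step, take a clause $(G\supset G',G\,/\,G')$. By F3,

$$X^{j+1}_{G\supset G',t}\wedge X^{j+1}_{G,t}\ \rhd\ (G^j\supset G'^j)\wedge G^j .$$

By F2 the right side can be replaced by $G'^j$. Combining the disjuncts of the next stage by F3 and F2 proves (1).

*Step 2.* We prove $(a_{j+1})$ by induction on $F$. Only $F=\Box G\in\Sigma$ needs attention. The pair $(\Box G,G)$ is basic, so $\Box G\supset X^{j+1}_G$. Conversely, (1) and $(a_j)$ give $X^{j+1}_G\rhd G$, and F4 gives $X^{j+1}_G\supset\Box G$. If M has $T$, use also $\Box G\supset G$ and the induction hypothesis $G^{j+1}\leftrightarrow G$.

*Step 3.* We prove $A_i^{j+1}$ for $i\le j+1$ by induction on $i$.

- Propositional axioms and modus ponens are preserved by the translation.
- Instances of $K$ follow from Lemma 2.3 by propositional reasoning.
- Instances of $T$ hold by the definition of the translation.
- The axiom $D$ follows from (1) for $G=\bot$ and F5.
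- Let $A_i=\Box A_h$ come from necessitation. Then $h\le j$, so the seed of $A_h$ is $\top$. Also $A_h^{j+1}$ is already proved.
- Let $A_i$ be an instance $F\supset\Box G$ of $4$, $B$ or $5$. We have $F^{j+1}\supset F$ by Step 2, and $F\supset X^{j+1}_G$ because $(F,G)$ is basic. If M has $T$, then F5 and Step 2 also give $F\supset G^{j+1}$.

Finally, $(a_m)$ and $(b_m)$ give $A$. Each translation is defined directly from $\pi$, without reference to the earlier ones. So each of the $m$ rounds adds a derivation of size polynomial in that of $\pi$, and the construction takes polynomial time. ∎

By Lemma 2.1 we obtain:

**Corollary 3.2.** K, D *and* T *have polynomial reduction, by a polynomial-time transformation.*

### 3.1 On the Standard Sequent Calculi

The standard calculi for K, D, T, K4, KD4 and S4 extend LK by rules whose conclusions have the form $\Box\Gamma\to\Box G$ or $\Box\Gamma\to$. Call their applications *modal inferences*. For T and S4 there is also the rule from $G,\Gamma\to\Delta$ to $\Box G,\Gamma\to\Delta$. Put

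$$E=\bigwedge_{i\le n}(p_i\vee q_i),\qquad \varepsilon_n=\bigwedge_{i\le n}(\Box p_i\vee\Box q_i)\supset\Box E .$$

**Theorem 3.3.** *The formula $\varepsilon_n$ has a cut-free $\mathsf K_H$-proof with $O(n)$ lines. Every modally analytic proof of it in one of the six standard calculi has at least $2^n$ modal inferences.*

*Proof.* The rule $K$ gives $\Box p_i\rhd p_i\vee q_i$ and $\Box q_i\rhd p_i\vee q_i$. The propositional rules then give $\Box p_i\vee\Box q_i\rhd p_i\vee q_i$. Form the conjunctions on both sides, one index at a time, and finish with $nec_1$, $merge$ and propositional rules.

For the lower bound, let $\sigma$ contain exactly one of $p_i,q_i$ for each $i$. Make all variables true, make the boxes in $\Box\sigma$ true, and make the other boxes false. This valuation falsifies $\varepsilon_n$, and every step other than a modal inference preserves truth under it.

The first false line is therefore $\Box\Gamma\to\Box G$ or $\Box\Gamma\to$, with $\Gamma\subseteq\sigma$ and $G\notin\sigma$. By soundness, it holds in the model consisting of all valuations satisfying $\Gamma$, with the universal relation. So it has the first form, and $\Gamma$ classically implies $G$. Since $\Box G\in\Sigma$, this forces $G=E$ and, as sets, $\Gamma=\sigma$. Different choices of $\sigma$ thus give different lines. ∎

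With unrestricted cuts, the standard calculi polynomially simulate the axiomatic systems and so have short proofs of $\varepsilon_n$. Hence Corollary 3.2 fails for them. It also follows that the passage to standard proofs in [13, §4], which creates no new boxes, is exponential in the worst case.

## 4 Partial Models of a Proof

A modally analytic proof remains sound for models whose worlds recognize only the propositional steps relevant to that proof. The idea adapts Hrubeš's arguments [7, 8].

Let $P$ be a modally analytic $\mathsf M_H$-proof of $A$ of size $s$. For a line $\mathcal H$, let $\mathcal H^\circ$ be the concatenation of its $\to$-sequents. Let $\mathcal S$ consist of the following, all regarded as $\to$-sequents:

- the empty sequent;
- the members of each line $\mathcal H$, and $\mathcal H^\circ$;
- the sequents $(\to G)$, $(\to\Box G)$ and $(\Box G\to)$, for $\Box G\in\Sigma$.

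Then $|\mathcal S|=O(s)$. The *clauses of $P$* are the $(S_1,\dots,S_h\,/\,S)$ over $\mathcal S$, with $h\le2$, such that $S$ follows from the $S_i$ by weakenings, contractions and at most one initial sequent, propositional rule or cut. Each clause is a classical implication with a short proof. A subset of $\mathcal S$ is *closed* if it is closed under these clauses.

**Definition 4.1.** A *$P$-model* is a frame $(W,R)$ for M together with, for each world, a closed set of *accepted* sequents which omits the empty sequent. Say that $w$ *forces* $\Box G$ if every successor of $w$ accepts $\to G$. We require for all $w$ and all $\Box G\in\Sigma$:

$$\text{if $w$ forces $\Box G$, it accepts $\to\Box G$; otherwise it accepts $\Box G\to$.}\tag{2}$$

**Lemma 4.2.** *Every world of a $P$-model accepts $\to A$.*

*Proof.* Say that a world *rejects* a sequent if it does not accept it. Call a line $\mathcal H$ *refuted at $w$* if $w$ rejects $\mathcal H^\circ$ and each $\Rightarrow$-sequent of $\mathcal H$ is rejected by some successor of $w$. Initial sequents are never refuted. It suffices to show that if the conclusion of a rule is refuted at $w$, then some premise is refuted at some world. Except in Case 5, that world is $w$.

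A world rejecting a sequent also rejects those of its subsequents which lie in $\mathcal S$. By (2), it forces every box on the left of the rejected sequent and no box on the right. When the conclusion displays a $\Rightarrow$-sequent, let $v$ be a successor of $w$ rejecting it.

*Case 1. Propositional rules, weakening, contraction and cut.* If the rule acts on a $\to$-sequent, the concatenations of the premises and of the conclusion form a clause. So $w$ rejects the concatenation of some premise. If the rule acts on a $\Rightarrow$-sequent, apply the same argument to that sequent at $v$.

*Case 2. The rules $ew$, $merge$, $split$, $D$ and $T_2$.* The first three follow from the remark on subsequents. For $D$, the world $w$ has a successor, which rejects the empty sequent. For $T_2$, the world $w$ rejects $S$ and is its own successor.

*Case 3. The rules $nec_1$ and $4_r$.* For $nec_1$, the world $w$ does not force $\Box G$, so some successor rejects $\to G$. For $4_r$ the same holds of $v$, and we use transitivity.

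*Case 4. The rules $K$, $4_l$, $T_1$, $B_1$ and $5_1$.* In each case the premise has an extra formula on the left. By the clauses for cut, it is enough that the relevant world accepts the sequent consisting of that formula on the right.

- For $K$ and $4_l$, the world $w$ forces $\Box G$. So $v$ accepts $\to G$. Under transitivity $v$ also forces $\Box G$ and accepts $\to\Box G$.
- For $T_1$, the relevant world is $w$ or $v$ according to the sort. It forces $\Box G$, and accepts $\to G$ by reflexivity.
- For $B_1$ and $5_1$, the world $v$ forces $\Box G$. Under symmetry $w$ accepts $\to G$. In a Euclidean frame $R(w)\subseteq R(v)$, so $w$ forces $\Box G$ and accepts $\to\Box G$.

*Case 5. The rules $nec_2$, $B_2$, $5_2$ and $B_25$.* Let $v$ be the successor rejecting $S$. Each member of $\mathcal I$ is rejected by $w$, and $vRw$ by symmetry. Each member of $\mathcal H$ is rejected by a successor of $w$, which is a successor of $v$ by the Euclidean property. Each frame condition is needed only when the corresponding part is nonempty. So the premise is refuted at $v$. ∎

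## 5 Failure of Polynomial Reduction for KB, KDB and KTB

With the axiom $B$, new boxes allow a world to select one of its successors and name that successor's values for a list of variables. The selection below proceeds one bit at a time, as in the ruling-set algorithm of [2].

**Lemma 5.1.** *For a formula $V$ and variables $y=y_1,\dots,y_l$, there are formulas $V^*$ and $y^*=y_1^*,\dots,y_l^*$ with the following properties.*

1. *$V^*\supset V$ has a short* KB*-proof.*
2. *For every box-free $F(y)$, the formula $\Diamond(V^*\wedge F(y))\supset F(y^*)$ has a short* KB*-proof.*
3. *A* KB*-proof of $\neg V^*$ has a short continuation to a proof of $\neg V$.*
4. *$\Diamond V\supset\Diamond V^*$ has a short* S5*-proof.*

*Proof.* Put

$$V_0=V,\qquad V_t=V_{t-1}\wedge\big(y_t\vee\neg\Diamond\Diamond(V_{t-1}\wedge y_t)\big),\qquad V^*=V_l,\qquad y^*_t=\Diamond(V^*\wedge y_t).$$

Item 1 is clear. For item 2, we prove by induction on $F$ both

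$$F(y^*)\supset\Box(V^*\supset F(y))\quad\text{and}\quad\neg F(y^*)\supset\Box(V^*\supset\neg F(y)).$$

The steps for the connectives hold in K. For $F=y_t$, the second implication follows from the definition. For the first, $y_t^*$ implies $\Diamond(V_{t-1}\wedge y_t)$, and hence $\Box\Diamond\Diamond(V_{t-1}\wedge y_t)$ by $B$. Moreover $V_t\wedge\Diamond\Diamond(V_{t-1}\wedge y_t)$ implies $y_t$, and $V^*$ implies $V_t$.

For item 3, from $\neg V_t$ we get $\neg(V_{t-1}\wedge y_t)$. Two necessitations give $\neg\Diamond\Diamond(V_{t-1}\wedge y_t)$, and so $\neg V_{t-1}$.

For item 4, each implication $\Diamond V_{t-1}\supset\Diamond V_t$ is an instance of the S5-theorem $\Diamond p\supset\Diamond(p\wedge(q\vee\neg\Diamond\Diamond(p\wedge q)))$. ∎

Let $k=\lfloor\sqrt n\rfloor$, and let the variables $e_{ij}=e_{ji}$ describe a graph on $n$ vertices. With $a,a'\le k+1$, $\ c\le k$ and $i,j\le n$, put

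$$\mathrm{Cl}(e,u)=\bigwedge_a\bigvee_i u_{ai}\ \wedge\bigwedge_{a\ne a',\,i}\neg(u_{ai}\wedge u_{a'i})\ \wedge\bigwedge_{a\ne a',\,i\ne j}(u_{ai}\wedge u_{a'j}\supset e_{ij}),$$

$$\mathrm{Col}(e,v)=\bigwedge_i\bigvee_c v_{ic}\ \wedge\bigwedge_{c,\,i\ne j}\neg(v_{ic}\wedge v_{jc}\wedge e_{ij}).$$

These describe a $(k+1)$-clique and a $k$-colouring. We use two known facts.

- The pigeonhole principle has short EF-proofs [6]. Substituting $\bigvee_i(u_{ai}\wedge v_{ic})$ for its variables gives short proofs of $\neg(\mathrm{Cl}\wedge\mathrm{Col})$.
- A monotone circuit which accepts all graphs with a $(k+1)$-clique and no $k$-colourable graph has size $2^{\Omega(n^{1/4})}$ [1].

Consider Hrubeš's formulas [7]

$$\eta_n=\mathrm{Cl}(\Box e,u)\supset\Box\neg\mathrm{Col}(e,v).$$

The upper bound in the next theorem is essentially contained in [9]. We include a direct proof.

**Theorem 5.2.** *The formula $\eta_n$ has a $\mathsf{KB}_H$-proof of size $n^{O(1)}$. Every modally analytic proof of it in $\mathsf{KB}_H$, $\mathsf{KDB}_H$ or $\mathsf{KTB}_H$ has size $2^{\Omega(n^{1/4})}$.*

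*Proof.* For the upper bound we work in KB. Put $U=\mathrm{Cl}(\Box e,u)$, and apply Lemma 5.1 to $V=\mathrm{Col}(e,v)\wedge\Diamond U$ and the variables $e,v$. By items 1 and 2, $\Diamond V^*$ implies $\mathrm{Col}(e^*,v^*)$ and each $\Box e_{ij}\supset e^*_{ij}$. As $\mathrm{Cl}$ is monotone in $e$, the formula $U\wedge\Diamond V^*$ implies $\mathrm{Cl}(e^*,u)\wedge\mathrm{Col}(e^*,v^*)$. Thus $\Diamond V^*\supset\neg U$ has a short proof.

Necessitation and $B$ give $V^*\supset\Box\neg U$. Since also $V^*\supset\Diamond U$, we obtain $\neg V^*$. Item 3 gives $\neg V$, that is, $\Diamond U\supset\neg\mathrm{Col}$. Necessitation and $B$ now give $\eta_n$, and Lemma 2.1 transfers the proof to $\mathsf{KB}_H$.

For the lower bound, let $P$ be a modally analytic proof of size $s$. Here $\Sigma$ consists of the $\Box e_{ij}$ and $\Box\neg\mathrm{Col}$. For a graph $g$, let $Y(g)$ be the least closed set containing $(\to e_{ij})$ for all edges $ij$ of $g$ and $(\Box G\to)$ for all $\Box G\in\Sigma$. By §2, a monotone circuit of size $O(s^4)$ decides from $g$ whether $(\to\neg\mathrm{Col})\in Y(g)$. We show that it separates the two kinds of graph.

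If $g$ is $k$-colourable, let $e,v$ describe $g$ and a colouring, and make all boxes false. Every member of $Y(g)$ is true under this valuation. So $(\to\neg\mathrm{Col})\notin Y(g)$.

Now let $g$ have a $(k+1)$-clique, and suppose that $(\to\neg\mathrm{Col})\notin Y(g)$. Then $Y(g)$ omits the empty sequent. Take the following worlds.

- A world $w_0$ accepts the sequents true under one fixed valuation. In it all $e_{ij}$ are true, $u$ describes the clique, $\Box e_{ij}$ is true exactly for the edges of $g$, and $\Box\neg\mathrm{Col}$ is false.
- A world $w_1$ accepts $Y(g)$.
- For each valuation $\nu$ of the variables of $P$, a world $\nu$ accepts the sequents true under $\nu$ when all boxes are false.

All worlds other than $w_0$ see each other and themselves. The world $w_0$ is related, in both directions, to itself, to $w_1$, and to those $\nu$ which make all edges of $g$ true. The relation is reflexive and symmetric, so this is a frame for all three logics.

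We check (2). A world other than $w_0$ sees every $\nu$, so it forces no member of $\Sigma$, and it accepts every $(\Box G\to)$. The world $w_0$ forces $\Box e_{ij}$ exactly for the edges of $g$. It does not force $\Box\neg\mathrm{Col}$, because it sees $w_1$. So we have a $P$-model in which $w_0$ rejects $\to\eta_n$, contrary to Lemma 4.2.

The circuit therefore separates the two kinds of graph, and $s=2^{\Omega(n^{1/4})}$. ∎

The $\eta_n$ are theorems of K and so have cut-free proofs. The gap therefore occurs even on formulas for which cuts can be eliminated.

## 6 On the Logics with the Axiom 4 or 5

For the remaining nine logics, the question leads to a property of classical proofs.

**Definition 6.1.** EF has *feasible splitting* if there is a polynomial $q$ with the following property. Let $x,y_1,\dots,y_r$ be disjoint lists of variables, and let

$$\varphi_1(x,y_1)\vee\dots\vee\varphi_r(x,y_r)$$

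have an EF-proof of size $s$. Then there are circuits $C_1(x),\dots,C_r(x)$ such that $C_1\vee\dots\vee C_r$ and all $C_i\supset\varphi_i$ have EF-proofs of size at most $q(s)$.

**Theorem 6.2.** *If one of* K4, KD4, S4, K5, KD5, K45, KD45, KB5, S5 *has polynomial reduction, then* EF *has feasible splitting.*

*Proof.* Take an EF-proof as in Definition 6.1. Replacing $\varphi_i$ by $\varphi_i\wedge\top$, we may assume that no $\varphi_i$ is a literal. Put

$$\delta=\bigwedge_l(\Box x_l\vee\Box\neg x_l),\qquad\theta=\delta\supset\bigvee_i\Box\varphi_i,\qquad A=\Box\theta\vee\Diamond\Box\theta .$$

*Step 1. The formula $\theta$ has a short* S5*-proof.* For each $i$, apply Lemma 5.1 to $V=\neg\varphi_i$ and the variables $x,y_i$. By item 4, $\neg\Box\varphi_i$ implies $\Diamond V^*$, and hence $\neg\varphi_i(x^*,y_i^*)$ by items 1 and 2. Item 2 for $x_l$ and $\neg x_l$ shows that $\delta\wedge\Diamond V^*$ implies $x_l^*\leftrightarrow\Box x_l$. Thus $\neg\theta$ implies $\bigwedge_i\neg\varphi_i(\Box x,y_i^*)$. A substitution instance of the given proof refutes this.

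*Step 2. The formula $A$ has short proofs in* K5 *and in* K4. For K5, put a box in front of every line of the S5-proof. The axioms become instances of fixed K5-theorems, since K5 proves $\Box(\Box p\supset p)$. Both rules remain derivable.

For K4 we use a variant of Matsumoto's translation [15], replacing each line $F$ by $F^\sharp=\Box F\vee\Diamond\Box F$. The translations of the axioms of K follow by necessitation. If $F$ is $\Box p\supset p$ or $\neg\Box p\supset\Box\neg\Box p$, then K4 proves both $\Diamond\Box p\supset\Diamond\Box F$ and $\neg\Diamond\Box p\supset\Box F$, and hence $F^\sharp$. The two rules are simulated using necessitation and the K4-theorems

$$p^\sharp\supset(\Box p)^\sharp,\qquad p^\sharp\wedge(p\supset q)^\sharp\wedge\Box\big((p\supset q)^\sharp\big)\supset q^\sharp .$$

Each of the nine logics contains K4 or K5. By the hypothesis, $A$ has a short modally analytic proof $P$ in one of their calculi.

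*Step 3. The circuits.* Let $\dagger$ replace the outermost boxes of an $A$-formula as follows:

$$\Box x_l\mapsto x_l,\quad\Box\neg x_l\mapsto\neg x_l,\quad\Box\varphi_i\mapsto\bot,\quad\Box\theta\mapsto\bot,\quad\Box\neg\Box\theta\mapsto\top .$$

This covers all of $\Sigma$. The formulas $\theta^\dagger$ and $A^\dagger$ have short refutations, and $(\Box G)^\dagger$ implies $G^\dagger$ for each $\Box G\in\Sigma$.

Let $X$ be the closure on $\mathcal S$ for the clauses of $P$, with the following seeds. For $\Box G\in\Sigma$, the seed of both $(\to\Box G)$ and $(\to G)$ is $(\Box G)^\dagger$, and the seed of $(\Box G\to)$ is $\neg(\Box G)^\dagger$. All other seeds are $\bot$. Each $X_S$ is a circuit in $x$ alone.

Identify a sequent with its image. Induction on the stages gives short EF-proofs of

$$X_S\supset S^\dagger\qquad(S\in\mathcal S).\tag{3}$$

Put $C_i=X_{\to\varphi_i}$. Then (3) includes $C_i\supset\varphi_i$.

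*Step 4. The disjunction $\bigvee_iC_i$ has a short* EF*-proof.* Suppose all $C_i$ are false. Take a single reflexive world which accepts $S$ exactly when $X_S$ holds. This is a frame for all nine logics. The accepted set is closed by Lemma 2.3, and omits the empty sequent by (3).

If $(\Box G)^\dagger$ holds, the world accepts $\to G$ and $\to\Box G$. If not, it accepts $\Box G\to$ and rejects $\to G$. The rejection holds by assumption for $G=\varphi_i$, and by (3) for the other $G$. So (2) is satisfied. Lemma 4.2 gives $X_{\to A}$, which contradicts (3).

This argument is itself a short propositional proof. In the one-world model, the statement that a line $\mathcal H$ is not refuted is the disjunction of $X_{\mathcal H^\circ}$ and the $X_S$ for the $\Rightarrow$-sequents $S$ of $\mathcal H$. The proof of Lemma 4.2 derives it from the corresponding disjunctions for the premises. Each step uses linearly many implications from Lemma 2.3 and the facts just established. ∎

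For $r=2$, feasible splitting implies feasible interpolation: from a proof of $\neg\varphi_1\supset\varphi_2$ we obtain the interpolant $C_2$ of polynomial size. Krajíček and Pudlák [12] showed that EF lacks feasible interpolation if RSA is secure against polynomial-size circuits. Bonet, Pitassi and Raz [3] showed that even Frege systems lack it if Blum integers cannot be factored by such circuits. With Corollary 3.2 and Theorem 5.2, this gives:

**Corollary 6.3.** *If Blum integers cannot be factored by polynomial-size circuits, then* K, D *and* T *are the only logics among the fifteen with polynomial reduction.*

### 6.1 The Converse for the Transitive Logics

**Theorem 6.4.** *If* EF *has feasible splitting, then* K4, KD4, S4, K45, KD45, KB5 *and* S5 *have polynomial reduction.*

*Proof.* We evaluate a modal proof propositionally in a small cluster, in the manner of [9], and then split the resulting EF-proof among the worlds of the cluster.

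Let $\pi$ be an axiomatic proof of $A$ in M, with list of variables $p$. Let $\Sigma=\{\Box G_1,\dots,\Box G_r\}$, and take new variables $x=x_1,\dots,x_r$. The index $j$ ranges over $1,\dots,r$. So does $i$, except that if M has the axiom $D$ we also allow $i=0$, with $G_0=\bot$ and $x_0=\bot$. Let $\Theta$ consist of the $G_i$ and all $G$ such that $\Box G$ occurs in $\pi$.

For a subformula $F$ of $A$, let $F(p,x)$ result from replacing each outermost $\Box G_j$ by $x_j$. Take disjoint copies $p^i$ of $p$ and put

$$L(p,x)=\bigwedge_j\big(x_j\supset G_j(p,x)\big),\qquad W_i=L(p^i,x)\wedge\neg G_i(p^i,x).$$

Thus $W_i$ says that $p^i$ refutes $G_i$ within a cluster whose boxes have the values $x$.

A hat denotes the substitution of $\Box G_j$ for $x_j$ and of $p$ for each $p^i$. It turns EF-proofs into modally analytic proofs. By F4, or by F5 when $i=0$,

$$\text{from }F\rhd G_i\text{ follows }F\supset\hat x_i.\tag{4}$$

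All $\mathsf M_H$-derivations below are short and modally analytic.

**Claim.** *Let $\sigma,\sigma'$ be $A$-formulas for which $\sigma\wedge\neg\Box G_j\rhd\sigma'\vee\neg\Box G_j$ has been derived for all $j$. If $C(x)\supset\neg W_i$ has a short* EF*-proof, then we can derive $\sigma\wedge\hat C\rhd\sigma'\vee G_i$.*

By F6 we have $\Box G_j\rhd\Box G_j$. Using F1–F3, simultaneous induction on the subformulas $E$ of $C$ gives

$$\sigma\wedge\hat E\rhd\sigma'\vee\hat E\quad\text{and}\quad\sigma\wedge\neg\hat E\rhd\sigma'\vee\neg\hat E .$$

The hypothesis and $\Box G_j\rhd G_j$ give $\sigma\rhd\sigma'\vee(\Box G_j\supset G_j)$ for each $j$, and so $\sigma\rhd\sigma'\vee\hat L$. The EF-proof gives $\hat C\wedge\hat L\supset G_i$. The Claim follows by F3 and F2.

*Case 1.* M *is* K45, KD45, KB5 *or* S5. Let $\rho$ be $\bot$ for the first two logics, $\bigvee_j\neg x_j$ for KB5, and $\top$ for S5. Consider the model whose worlds are $p$ and those $p^i$ for which $\neg x_i$ holds. Every world sees all these $p^i$, and sees $p$ exactly when $\rho$ holds.

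Truth in this model is defined by circuits. For $q$ among $p$ and the $p^i$, define $F[q]$ recursively by substituting $q$ for $p$ and replacing each outermost $\Box G$ by

$$Z_G=(\rho\supset G[p])\wedge\bigwedge_i(\neg x_i\supset G[p^i]).$$

Induction along $\pi$ gives short EF-proofs of $F[p]$ and $\neg x_i\supset F[p^i]$ for every line $F$. The axiom $K$ and necessitation follow from the form of $Z_G$. The axioms $4$ and $5$ hold because $Z_G$ does not depend on the world, and $D$ holds because of the index $0$. For S5 the relation is universal, which gives $T$. For KB5 it is universal or empty, which gives $B$.

Assume $\rho\supset L(p,x)$ and all $\neg x_i\supset W_i$. Induction on the subformulas $F$ of $A$ proves $Z_{G_j}\leftrightarrow x_j$ and $F[q]\leftrightarrow F(q,x)$. In the step for $\Box G_j$, we use $L$ when $x_j$ holds and $W_j$ when it fails. Hence there is a short EF-proof of

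$$\big((\rho\supset L(p,x))\supset A(p,x)\big)\ \vee\ \bigvee_i(\neg x_i\wedge\neg W_i).$$

The disjuncts share only $x$. Feasible splitting gives a circuit $C$ for the first and circuits $C_i$ for the others.

By F6, the Claim applies with $\sigma=\top$ and $\sigma'=\bot$. It gives $\hat C_i\rhd G_i$, and so $\hat C_i\supset\hat x_i$ by (4). As $C_i$ implies $\neg x_i$, we derive $\neg\hat C_i$ for every $i$. We therefore derive $\hat C$, and with it $(\hat\rho\supset\hat L)\supset A$.

It remains to derive $\hat\rho\supset\hat L$. This is trivial for K45 and KD45, and follows from $T$ for S5. For KB5, F6 and F3 give

$$\Box G_j\wedge\neg G_j\ \rhd\ \Box G_j\wedge\neg\Box G_j .$$

By F2 and F4, $\Box G_j\wedge\neg G_j$ then implies every member of $\Sigma$. Hence $\neg\hat L$ implies $\neg\hat\rho$.

*Case 2.* M *is* K4, KD4 *or* S4. Take the following clauses over $\Theta$:

- $(G\supset G',G\,/\,G')$ for each instance of $K$ in $\pi$;
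- $(G\,/\,\Box G)$ for each instance $\Box G\supset\Box\Box G$ of $4$;
- $(\ /\,G)$ for each necessitation of $G$.

Let $X$ be the closure with seed $x_j$ at $G_j$ and $\bot$ elsewhere. Put

$$d_i=X_{G_i}\wedge\neg x_i,\qquad J=\bigwedge_i\neg d_i .$$

So $J$ says that the closure adds nothing to $x$. For a vector $Z=(Z_G)_{G\in\Theta}$, define $F[q,Z]$ by substituting $q$ for $p$ and letting $(\Box G)[q,Z]$ be $Z_G$. For S4, let it be $Z_G\wedge G[q,Z]$ instead. Write $F^+$ for the result of applying the hat substitution to $F[p,X]$.

*Step 1. We derive $\hat J\supset A$.* Assume $\hat J$. Then $\hat X_{G_j}\leftrightarrow\Box G_j$, so $F^+\leftrightarrow F$ for all subformulas $F$ of $A$. For S4 this uses $\Box G_j\supset G_j$. Lemma 2.3 and induction along $\pi$ give $F^+$ for every line $F$, where the axiom $D$ uses $\neg d_0$. In particular we obtain $A$.

*Step 2. We derive*

$$\hat X_{G_i}\rhd(\hat J\supset G_i).\tag{5}$$

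By Step 1 it suffices to show $\hat X_{G,t}\rhd(\hat J\supset G^+)$ by induction on $t$. The seeds are handled by F1, F4 and Step 1, and the clauses for necessitation by F1 and Step 1. The clauses for $K$ are handled as in Theorem 3.1.

For a clause $(G\,/\,\Box G)$, note that $X_{G,t}$ is monotone in $x$. So F6 and F1–F3 give $\hat X_{G,t}\rhd\hat X_{G,t}$, and hence $\hat X_{G,t}\rhd\hat X_G$. With the induction hypothesis, this gives $\hat X_{G,t}\rhd(\hat J\supset(\Box G)^+)$.

*Step 3. There is a short* EF*-proof of*

$$J\vee\bigvee_i(d_i\wedge\neg W_i).\tag{6}$$

Assume $d_i\supset W_i$ for all $i$. By recursion on $G$ define

$$Z_G=X_G\wedge\bigwedge_i\big(d_i\supset G[p^i,Z]\big).$$

Induction on the subformulas $F$ of $A$ gives $Z_{G_j}\leftrightarrow x_j$ and $d_i\supset(F[p^i,Z]\leftrightarrow F(p^i,x))$. Indeed, if $x_j$ holds, use the seed and the formulas $L(p^i,x)$, which also supply the extra conjunct for S4. If $x_j$ fails, then either $X_{G_j}$ fails, or $d_j$ holds and $W_j$ refutes $Z_{G_j}$. When the index $0$ is present, the same argument gives $\neg Z_\bot$.

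Since $X$ satisfies the clauses for $K$ and $4$, the definition shows that $Z$ does too. Induction along $\pi$ now gives $d_i\supset F[p^i,Z]$ for all $i$ and all lines $F$. At a necessitation of $G$, the induction hypothesis and $X_G$ give $Z_G$.

Thus $Z$ contains the seeds and satisfies every clause. Induction on the stages gives $X_G\supset Z_G$. Hence $X_{G_i}\supset x_i$ for all $i$, which is $J$.

*Step 4. We derive $\hat J$.* Split (6), obtaining a circuit $C$ for $J$ and circuits $C_i$ for the other disjuncts. Put $\tau_k=\mathrm{Th}_k(\Box G_1,\dots,\Box G_r)$.

The Claim applies with $\sigma=\tau_k$ and $\sigma'=\tau_{k+1}$. To see this, let $\tau$ be $\tau_k$ with its $j$-th input replaced by $\bot$. By F7, $\tau_k\wedge\neg\Box G_j$ implies $\tau$, and $\tau$ implies $\tau_{k+1}\vee\neg\Box G_j$. Also $\tau\rhd\tau$, since $\tau$ is monotone in the boxes. F2 gives the hypothesis of the Claim.

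We derive $\tau_k\supset\hat J$ by downward induction on $k$, starting from $\neg\tau_{r+1}$. Since $C_i$ implies $X_{G_i}$ and $\neg W_i$, the Claim and (5) give

$$\tau_k\wedge\hat C_i\ \rhd\ (\tau_{k+1}\vee G_i)\wedge(\hat J\supset G_i).$$

By the induction hypothesis, the right side implies $G_i$. By (4), $\tau_k\wedge\hat C_i$ then implies $\hat x_i$, whereas $C_i$ implies $\neg x_i$. So $\tau_k$ refutes every $\hat C_i$, and therefore implies $\hat C$ and $\hat J$.

As $\tau_0=\top$, we obtain $\hat J$, and Step 1 gives $A$. Feasible splitting was applied only once, so the whole proof is short. ∎

Feasible splitting holds if $\mathrm{NP}\subseteq\mathrm{P/poly}$ and all tautologies have short EF-proofs: let $C_i(x)$ decide whether $\varphi_i(x,y_i)$ is true for all $y_i$. An unconditional version of Corollary 6.3 would therefore show that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ or that EF is not polynomially bounded.

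## 7 Concluding Remarks

For K, D and T, the second sort of sequent can replace every new box in a proof at polynomial cost, and two sequents per line suffice. The standard sequent calculi cannot do this. For KB, KDB and KTB, new boxes give an exponential speed-up. For the seven transitive logics, polynomial reduction is equivalent to one property of classical extended Frege, so it holds for all of them or for none.

For K5 and KD5 we have proved only one implication. We do not know whether polynomial reduction fails for them unconditionally. Our upper bounds also rely on reusing lines and sharing subformulas, and we have not determined the cost when either is forbidden.
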